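# The Accuracy of Join Queries on Safely Grouped Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** A safe $(k,\ell)$-grouping publishes the structure of a bipartite graph exactly, and hides which entity occupies which node within each group. We ask how accurately join queries can be answered from such a release, when the attributes are arbitrary and the grouping is chosen optimally from the graph alone.

Consider a fixed connected pattern with $a$ nodes on one side, $b$ on the other, and $N$ copies in a graph of bounded degree. Every fixed grouping has worst-case mean squared error of order $N^2$. The best randomized grouping has mean squared error of order $Nk^a\ell^b/\min(k,\ell)$, once $N$ exceeds a polynomial in $k$ and $\ell$. We also determine the effect of the degree for paths on $t$ nodes. On large random $d$-regular bipartite graphs of girth above $5t$, the optimum for $(k,k)$-groupings is of order $Nk\max(k,d)^{t-2}\min(k,d^{\lfloor t/2\rfloor})$, with constants depending only on $t$.

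**Keywords** Privacy · Graph · Query Answering · Lower Bounds

## 1 Introduction

An analyst who studies pharmacy records usually suspects a connection between who the customers are and what they buy. She may want the number of purchases of cold remedies by residents of one state, or the number of times a teenager and a pensioner bought the same prescription drug. Both are *join queries*: they count the copies of a small pattern in the customer–product graph whose nodes satisfy given predicates.

Cormode, Srivastava, Yu and Zhang [8] introduced safe groupings to support such analysis while protecting individual links. They proved that the tightest bounds on a query answer are NP-hard to find, and measured the accuracy of simpler answers experimentally, mostly with random predicates. They left joins along longer paths for future work.

A random predicate is independent of the links, so it gives the analyst nothing to discover. This suggests a question which, to our knowledge, has not been asked. *Over all ways of choosing a safe grouping, and all ways of answering from it, how small can the error be made for the worst attributes?*

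### 1.1 Our Contributions

We show that accuracy is limited by the *survival rate*, the chance that a true copy of the pattern is still a copy in a random possible world. If this rate is at most $p$ and the number $N$ of copies is large, every estimator has mean squared error $\Omega(N/p)$. We then construct randomized safe groupings, and obtain matching upper and lower bounds in two settings.

The first is every graph of bounded degree, with any fixed connected pattern having enough copies (Theorem 4). The optimal mean squared error is $\Theta(Nk^a\ell^b/\min(k,\ell))$. For a single join this is $\Theta(|E|\max(k,\ell))$, so the squared error per edge is inversely proportional to the disclosure bound $1/\max(k,\ell)$ of [8].

The second is paths on $t$ nodes in large random $d$-regular graphs of girth above $5t$, with $k=\ell$ (Theorem 5). Here there are three regimes.

| Group size | Order of the optimal mean squared error |
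|---|---|
| $2\le k\le d$ | $Nk^2d^{t-2}$ |
| $d\le k\le d^{\lfloor t/2\rfloor}$ | $Nk^t$ |
| $k\ge d^{\lfloor t/2\rfloor}$ | $Nk^{t-1}d^{\lfloor t/2\rfloor}$ |

In the first two regimes it is optimal to group the two sides independently. In the third, an optimal grouping lines up whole trees across groups.

The closest earlier result [16] concerns independent table rows in prescribed batches, and corresponds to the rate $Nk^{t-1}$. Our results allow overlapping copies and optimize over all groupings. They show that the tabular rate persists at bounded degree and can fail as the degree grows.

**Outline.** Section 2 sets up the model, and Section 3 shows why existing methods do not suffice. Section 4 proves the lower bound and Section 5 constructs the groupings. Section 6 treats regular graphs. Sections 7 and 8 discuss related work and remaining questions.

## 2 Preliminaries

### 2.1 Graph Model

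Let $G=(V,W,E)$ be bipartite with maximum degree at most $\Delta$. Two distinct nodes *conflict* if they have a common neighbor. A *safe $(k,\ell)$-grouping* [8] partitions $V$ into groups of size at least $k$, and $W$ into groups of size at least $\ell$, with no conflict inside a group. Thus the edges between any two groups form a matching. We assume $\max(k,\ell)\ge2$ throughout, and write $g(u)$ for the group of $u$.

We use the Hajnal–Szemerédi theorem [11]: a graph of maximum degree less than $c$ can be partitioned into $c$ independent sets whose sizes differ by at most one.

### 2.2 Privacy Goals

The release lists the entities in each group, but not their assignment to its nodes. The *possible worlds* are obtained by permuting entities within groups. We write $\pi$ for a uniformly random permutation of the nodes that preserves every group.

As in [8], groups are chosen without looking at the entities. A *scheme* is a randomized rule that produces a safe grouping from the unlabeled graph. Its coins may be published, since they exclude no possible world. The guarantees of [8] against static and learned link attacks therefore hold for every scheme.

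### 2.3 Query Types and Utility

A *pattern* is a connected bipartite graph on *roles* $1,\dots,t$, with $a\ge1$ roles on the $V$ side and $b\ge1$ on the $W$ side. A *match* $\phi$ maps roles injectively to nodes, respecting sides and edges. A *shape* $\Phi$ is a nonempty set of matches of one pattern. It may contain all matches, or only those meeting a structural predicate. Let $N=|\Phi|$, let $D\le t\Delta^{t-1}$ be the largest number of matches in $\Phi$ through one node, and put
$$\kappa=\frac{k^a\ell^b}{\min(k,\ell)}.$$

An *input* $x$ gives values $x_j(u)\in[-1,1]$, computed from the attributes of the entity at node $u$. The query is
$$Q(x)=\sum_{\phi\in\Phi}\chi_\phi(x),\qquad \chi_\phi(x)=\prod_{j=1}^t x_j(\phi(j)).$$
Values in $\{0,1\}$ give COUNT queries. Taking $\Phi=E$ gives edge counts and sums of type 2 in the terminology of [8].

**Definition 1** An *estimator* is a function of $G$, the coins, and the multiset of vectors $(x_1(u),\dots,x_t(u))$ in each group. Its *risk* is $\sup_x\mathbb E(\hat Q-Q(x))^2$, with expectation over the coins. Let $R(\Phi)$ be the infimum of the risk over all schemes and estimators.

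A scheme may know the shape but not the predicates, so one release serves all predicates chosen independently of its coins. Our lower bounds use only $\pm1$ inputs. Such a query is a signed sum of $2^t$ COUNT queries, so the bounds hold for COUNT queries too, up to a factor $4^t$. Unless stated otherwise, implicit constants depend only on $t$.

**Definition 2** Two matches are *parallel* if they send each role to the same group. The *survival rate* of a grouping is $N^{-1}\sum_{\phi\in\Phi}\Pr[\pi\phi\in\Phi]$.

By safety and connectivity, parallel matches that agree in one role are equal. Also, $s(s-1)\cdots(s-i+1)\ge(s!)^{i/s}\ge(s/3)^i$ for $i\le s$. Hence any group-preserving injection $\sigma$ defined on a node set $U$ satisfies
$$\prod_{u\in U}\frac1{|g(u)|}\le\Pr[\pi\text{ extends }\sigma]\le\prod_{u\in U}\frac3{|g(u)|}.\tag{1}$$

**Lemma 1** *In a safe grouping, every match $\phi$ has $\Pr[\pi\phi\in\Phi]\le\min(1/2,\,3^t/\kappa)$.*

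*Proof* The edges between two groups form a matching, so $\pi$ sends a given edge to an edge with probability at most $1/\max(k,\ell)\le1/2$. This is Lemma 1 of [8]. For any role $j$, at most $|g(\phi(j))|$ matches are parallel to $\phi$. By (1), the probability is at most $3^t\prod_{i\ne j}|g(\phi(i))|^{-1}$. Choose $j$ on the side with the smaller size parameter. □

## 3 Applying Existing Techniques

### 3.1 Fixed groupings

For a fixed node order, the greedy algorithm of [8] is deterministic. No deterministic method has vanishing relative error on graphs of bounded degree.

**Theorem 1** *For every safe grouping, two $\pm1$ inputs with the same release have answers differing by at least $N/(2tD)$. Hence a deterministic scheme has risk at least $(N/4tD)^2$.*

*Proof* Greedily choose a set $S\subseteq\Phi$ of at least $N/(tD)$ node-disjoint matches. Draw a $\pm1$ input uniformly subject to $\chi_\phi=1$ for all $\phi\in S$. For any $t$-tuple $\psi$ of nodes, $\mathbb E\chi_\psi$ is 1 if $\psi\in S$ and 0 otherwise. So $\mathbb EQ(x)=|S|$, while Lemma 1 gives
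$$\mathbb EQ(x\circ\pi)=\sum_{\psi\in S}\Pr[\pi^{-1}\psi\in\Phi]\le|S|/2 .$$
The inputs $x$ and $x\circ\pi$ have the same release. □

### 3.2 Averaging over possible worlds

Randomizing the groups does not make the average over possible worlds accurate.

*Example 1* Let $G$ be a perfect matching with $n$ edges. On half of the edges both ends satisfy the predicates, and on the rest neither does. Partition each side independently and uniformly into groups of size $k$. As $n\to\infty$, the expected fraction of selected nodes in a node's group tends to $(1+1/k)/2$ if the node is selected, and to $(1-1/k)/2$ otherwise. The average over possible worlds thus has expectation $(1+k^{-2}+o(1))n/4$. The true answer is $n/2$. □

## 4 Limits on Utility

**Theorem 2** *Suppose every grouping produced by a scheme has survival rate at most $p\le1$, and $N\ge(2tD)^3/p^2$. Then every estimator has risk at least $N/(400\cdot12^t\,p)$.*

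*Proof* Let the risk be $\rho^2$. Write $\mathbb E_0$ for expectation over a uniform $\pm1$ input, under which the $\chi_\phi$ are orthonormal. Given the coins, $\hat Q$ is invariant under $\pi$. The orthogonal projection of $Q$ onto the invariant functions is $\mathbb E_\pi Q(x\circ\pi)$. Its squared norm is $\sum_\phi\Pr[\pi\phi\in\Phi]\le N/2$, by Lemma 1. Since $\mathbb E_0Q^2=N$,
$$\rho^2\ge N/2.\tag{2}$$

We now bias the input so that $Q$ changes substantially and the release does not. Put
$$q=\frac1{2tD},\qquad\gamma=12^t,\qquad\theta^2=\frac1{4\gamma q^2pN}.$$
The assumption on $N$ gives $\gamma\theta^2\le1/4$. Mark each match in $\Phi$ independently with probability $q$, and let $K$ consist of the marked matches that meet no other marked match. Then $\Pr[\phi\in K]\ge q/2$ and $\Pr[S\subseteq K]\le q^{|S|}$. Let $\mathbb E_1$ refer to the input distribution with density
$$L=\mathbb E_K\prod_{\phi\in K}(1+\theta\chi_\phi)=\sum_S\theta^{|S|}\Pr[S\subseteq K]\prod_{\phi\in S}\chi_\phi,$$
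where $S$ ranges over families of node-disjoint matches in $\Phi$. We have
$$\mathbb E_1Q\ge\theta qN/2=\tfrac14\sqrt{N/(\gamma p)}.\tag{3}$$

Fix the grouping and put $\bar L(x)=\mathbb E_\pi L(x\circ\pi)$. We claim that $\mathbb E_0\bar L^2\le2$.

A *diagram of order $s$* consists of two families $S,S'$, each of $s$ disjoint matches, and a bijection $\sigma$ from the nodes of $S$ to those of $S'$ that preserves groups and roles. Give it weight
$$(3^t\theta^2q^2)^s\prod_{u\text{ a node of }S}|g(u)|^{-1}.$$
Expand $\mathbb E_0\bar L^2=\mathbb E_\pi\mathbb E_0[L(x)L(x\circ\pi)]$ using orthogonality. By (1), it is at most the total weight of all diagrams.

View a diagram as a bipartite multigraph on $S\sqcup S'$, with an edge between the match containing $u$ and the match containing $\sigma(u)$, for each $u$. A diagram is determined by its set of components, and weights multiply over components. So $\mathbb E_0\bar L^2\le\exp(\sum_{s\ge1}w_s)$, where $w_s$ is the total weight of connected diagrams of order $s$.

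A diagram of order 1 is a parallel pair. Thus (1) gives $w_1\le3^t\theta^2q^2pN\le1/4$.

For $s\ge2$, fix a root in $S$ and a spanning tree. List the $2s$ vertices in breadth-first order, and record which roles of each lead to children. There are at most $4^{ts}$ records. Given the record, generate the diagram as follows, charging a factor $q$ for each match and $1/|g(u)|$ for each pair $(u,\sigma(u))$.

- The choices of root have total charge $qN$.
- A child is specified by a node in a known group and then a match through that node. The total charge is at most $qD\le1$.
- Each remaining value of $\sigma$ is a node in a known group. The total charge is at most 1.

Hence $w_s\le qN(\gamma\theta^2)^s$, and
$$\sum_{s\ge2}w_s\le2qN(\gamma\theta^2)^2=\frac1{8q^3p^2N}\le\frac18.$$
Since $\exp(3/8)<2$, the claim follows.

Now include the coins in the expectations. By invariance and Cauchy–Schwarz,
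$$\mathbb E_1Q\le\rho+\mathbb E_0[\bar L\hat Q]\le\rho+\sqrt2(\sqrt N+\rho)\le5\rho,$$
where the last step uses (2). Comparing with (3) proves the theorem. □

## 5 Utility through Random Grouping

### 5.1 Random halving

Our first scheme treats the two sides independently. Call two nodes on one side *incompatible* if they conflict or lie in a common match of $\Phi$. Suppose each node of $V$ is incompatible with at most $c_V$ others, and define $c_W$ likewise. Assume
$$|V|\ge2k(c_V+1),\qquad|W|\ge2\ell(c_W+1).\tag{4}$$
By the Hajnal–Szemerédi theorem, $V$ splits into *cells* of pairwise compatible nodes, with sizes between $2k$ and $4k$. Split $W$ similarly. Independently divide each cell into two uniformly random halves, with sizes differing by at most one. The halves form a safe $(k,\ell)$-grouping.

For a node $u$ in a cell of size $s$, put
$$\hat x_j(u)=\text{cell mean}+(s-1)(\text{group mean}-\text{cell mean}),$$
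where the means are those of $x_j$. The estimator is $Q(\hat x)$.

For a set $I$ of roles, let $k_I$ be the product of their size parameters ($k$ or $\ell$). For a tuple $\mathbf u$ of nodes indexed by $I$, define
$$T_I(\mathbf u)=\sum_{\phi\in\Phi:\ \phi|_I=\mathbf u}\ \prod_{j\notin I}x_j(\phi(j)).$$

**Theorem 3** *Under (4), $Q(\hat x)$ is unbiased and has variance $O(\sum_{I\ne\emptyset}k_I\|T_I\|_2^2)$. When $|I|=1$, any constant may be subtracted from $T_I$. In particular, for $\Phi=E$ the risk is*
$$O\Big(k\ell|E|+k\sum_{v\in V}\deg(v)^2+\ell\sum_{w\in W}\deg(w)^2\Big).$$

*Proof* Within one cell, let $h$ be a unit vector with sum zero that is constant on each half. Then $\hat x_j$ is the cell mean plus $(s-1)\langle h,x_j\rangle h$. By symmetry and taking traces, $(s-1)\mathbb E\,hh^{\mathsf T}$ is the projection onto vectors with sum zero. So $\xi_j=\hat x_j-x_j$ has expectation zero. It also sums to zero over the cell.

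If $z$ has sum zero, then $\langle h,z\rangle^2$ is $O(1/s)$ times the squared sum of $z$ over one half. The fourth moment of that sum is at most its value for sampling with replacement [12, Theorem 4], which is $O(\|z\|^4)$. Since $h$ is orthogonal to constants, $\mathbb E\langle h,z\rangle^4=O(\|z\|^4/s^2)$ for every $z$. Cauchy–Schwarz gives
$$\operatorname{Var}\langle z,\xi_j\rangle=O(\|z\|^2\|x_j\|^2)=O(s\|z\|^2).$$
Thus the covariance matrix of $\xi_j$ on a cell has norm $O(s)$.

Now expand
$$Q(\hat x)-Q(x)=\sum_{I\ne\emptyset}\sum_{\mathbf u}T_I(\mathbf u)\prod_{j\in I}\xi_j(u_j).$$
The nodes of a match lie in distinct cells, so this has mean zero. For fixed $I$, collect terms by their tuple of cells. By independence, each collected term has second moment $O(k_I)$ times the squared norm of its block of $T_I$. Terms with different sets of cells are orthogonal, and each set arises from at most $t!$ tuples. Summing proves the bound. Subtracting a constant from $T_{\{j\}}$ changes nothing, since $\xi_j$ sums to zero. □

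*Example 2* The DBLP data of [8] has 402,023 authors, each with at most 363 coauthors. For $\Phi=E$, the author side satisfies (4) for all $k\le552$. □

### 5.2 Aligned groupings

Our second scheme coordinates the two sides. Take $k$ disjoint edges and flip one coin per edge, sending both its ends to "plus" groups or both to "minus" groups. On each side, subtract the minus total from the plus total. The product of the two differences is an unbiased estimate of the query on these edges. We extend this idea to larger objects, assuming without loss of generality that $k\le\ell$.

**Definition 3** A *template* has a set of *positions*, each carrying one of at most $t$ roles, with roles on both sides. It has a set of *rows*, each choosing one position of every role. It also has a distribution on injective, side-respecting maps from positions to nodes.

Given a list of templates, put $\ell'=k\lfloor\ell/k\rfloor\ge\ell/2$ and proceed as follows.

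1. **Draw.** For each template, make $M$ independent draws $\phi_1,\dots,\phi_M$ from its distribution. Here $M$ is a multiple of $\ell'$ that depends on the template. Cut the sequence into *bundles* of $k$ draws, and also into *crates* of $\ell'$ draws. Each $V$-position has one *bin* per bundle, and each $W$-position has one bin per crate.

2. **Place.** Another draw *blocks* position $u$ of draw $i$ in either of two cases: it uses the node $\phi_i(u)$, whatever its template; or it shares the bin for $u$ and maps $u$ to a node conflicting with $\phi_i(u)$. Put each unblocked node in its bin. We may also *discard* draws independently, with probabilities depending only on their values. A discarded draw places nothing but still blocks.

3. **Pad.** Greedily add $k$ pairs of unplaced nodes to each $V$-bin, and $\ell$ pairs to each $W$-bin, creating no conflict within a bin.

4. **Split.** Give each draw one sign per role, uniformly subject to their product being 1. A placed node takes the sign of its draw and role. For each $V$-role and bundle, take $k$ independent uniform *padding signs*; for each $W$-role and crate, take $\ell$. Give each padding pair its own uniform *private sign*. The first node of the $i$th pair in a bin takes the product of its private sign and the corresponding $i$th padding sign. The second node takes the opposite sign. Split each bin into a plus group and a minus group.

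5. **Finish.** Group the remaining nodes safely using the Hajnal–Szemerédi theorem.

We require two conditions.

**(A)** $|V|\ge6k\Delta^2$ and there are at most $|V|/6k$ bins on $V$; likewise for $W$ and $\ell$.

**(B)** Given the value of a draw and one of its rows, the expected number of draws that block some position of that row is at most $1/2$.

Under (A), at most $|V|/2$ nodes enter $V$-bins, and fewer than $3k\Delta^2$ nodes conflict with the contents of one bin. So padding always succeeds. At least $k\Delta^2$ nodes remain, each conflicting with fewer than $\Delta^2$ others, so they can be put in safe groups of sizes between $k$ and $2k$. The same holds on $W$. The result is always a safe $(k,\ell)$-grouping, with group sizes at most $2k$ and $2\ell$.

Fix a template and values with $|x_j|\le2$. For a bin of role $j$, let $Z$ be the total of $x_j$ on its plus group minus the total on its minus group. The analyst can compute
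$$Y=\sum_{\text{bundles}}\ \operatorname*{avg}_{\text{rows}}\ \prod_{u\text{ in the row}}Z(\text{the bin of }u\text{ for this bundle}).$$

Each $Z$ is a linear form in the draw signs and padding signs. The coefficient of a draw sign is $x_j(\phi_i(u))$, or 0 if that node was not placed. The coefficient of a padding sign is a private sign times a difference $x_j(w)-x_j(w')$. So $Y$ is a sum of monomials $\alpha$, each choosing one sign per role, with coefficients $c_\alpha=O(1)$. A monomial has a $V$-role, so it belongs to just one bundle.

Let $y_i$ be the coefficient of the monomial using only signs of draw $i$. This is the average over rows of the product of the values in draw $i$, where a row not fully placed counts as zero. Let $f_{ii'}$ be the fraction of rows of draw $i$ containing a position blocked by draw $i'$, with $f_{ii}=0$. Here $i$ ranges over draws of the fixed template, and $i'$ over all draws.

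**Lemma 2** *Assume (A), (B), and that $\mathbb E[\sum_if_{ii'}\mid\phi_{i'}]\le\mu$ always. Then $\mathbb EY=\sum_i\mathbb Ey_i$, and*
$$\operatorname{Var}Y\le2\,\mathbb E\sum_\alpha c_\alpha^2+O(M(1+\mu)).$$

*Proof* Condition on everything except the draw signs and padding signs. Monomials using only signs of a single draw equal 1. All others have mean zero, and any two are either orthogonal or equal as random variables.

Suppose two distinct monomials of the latter kind are equal. In a role where they differ, they must use signs of two different draws. Each of these draws must then occur exactly once in every role of their product. So one monomial is obtained from the other by exchanging the two draws, and each monomial has at most one such partner. Hence the conditional mean of $Y$ is $\sum_iy_i$, and its conditional variance is at most $2\sum c_\alpha^2$.

For $\sum_iy_i$ we use the Efron–Stein inequality [19]: the variance of a function of independent variables is at most half the sum of its mean squared changes when one variable is resampled. Resampling draw $i'$, with its discard coin, changes its own term (if any) by $O(1)$. It changes the other terms by $O(\sum_i(f_{ii'}+f'_{ii'}))$, where $f'$ refers to the new value.

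Given $\phi_{i'}$, the $f_{ii'}$ are independent and lie in $[0,1]$. Therefore $\mathbb E(\sum_if_{ii'})^2\le(1+\mu)\,\mathbb E\sum_if_{ii'}$. By (B), $\sum_{i,i'}\mathbb Ef_{ii'}\le M/2$. So $\operatorname{Var}\sum_iy_i=O(M(1+\mu))$. □

### 5.3 Graphs of bounded degree

**Theorem 4** *For all $t,\Delta,J$ there is a constant $C$ with the following property. Let $G$ have maximum degree at most $\Delta$. Every shape with at most $t$ roles and $N\ge C\kappa^2$ has*
$$R(\Phi)=\Theta\Big(N\,\frac{k^a\ell^b}{\min(k,\ell)}\Big).$$
*One scheme attains this order for any $J$ such shapes simultaneously, with unbiased estimators. The constants depend only on $t,\Delta,J$.*

*Proof* The lower bound follows from Lemma 1 and Theorem 2.

For the upper bound, use one template per shape. Its positions are the roles, it has one row, and its distribution is uniform on $\Phi$. Let $M$ be the largest multiple of $\ell'$ not exceeding $N/(12tJD)$. Since $\kappa\ge\ell$, we have $M=\Theta(N)$ for large $C$.

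Condition (A) follows from $N\le D\min(|V|,|W|)$. Any given node is used by at most $1/(12t)$ draws in expectation. Conflicts within bins involve a given draw with $O(\ell/N)$ others in expectation. So (B) holds, and we may take $\mu=1$.

Let $\lambda(\phi)\ge1/2$ be the probability that a draw with value $\phi$ has no blocked position. Discard it with probability $1-1/(2\lambda(\phi))$. Then $\mathbb Ey_i=Q/(2N)$, so $2NY/M$ is unbiased. Each bundle has at most $(2k)^a(2\ell)^b$ monomials, so $\sum c_\alpha^2=O(M\kappa)$. By Lemma 2 the estimator has variance $O(N^2\kappa/M)=O(N\kappa)$. □

Taking $J$ to be the number of patterns with at most $t$ roles gives a single release that serves all of them, provided each has enough matches.

## 6 Path Queries on Regular Graphs

Fix $t\ge2$, $d\ge3$ and $k=\ell\ge2$. Let $G$ be uniformly random among $d$-regular bipartite graphs with $n$ nodes per side and girth above $5t$. Let $\Phi$ consist of all paths on $t$ nodes starting in $V$. Thus $N=nd(d-1)^{t-2}=\Theta(nd^{t-1})$. Put $r=\lfloor(t-1)/2\rfloor$, so that $t-1-r=\lfloor t/2\rfloor$.

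**Theorem 5** *With probability tending to 1 as $n\to\infty$,*
$$R(\Phi)=\Theta\big(N\,k\,\max(k,d)^{t-2}\,\min(k,d^{\lfloor t/2\rfloor})\big),$$
*where the constants depend only on $t$.*

We use two known facts. The bipartite configuration model has girth above $5t$ with probability bounded away from zero, and is uniform conditional on this event [17, 20]. The second eigenvalue of a random $d$-regular bipartite graph is at most $2\sqrt{d-1}+o(1)$ with probability tending to 1 [5]. So we may assume that, apart from the two simple eigenvalues $\pm d$, all eigenvalues of the adjacency matrix $A$ of $G$ have absolute value at most $3\sqrt{d-1}$.

### 6.1 Few paths can be made parallel

The *pair graph* of a safe grouping has a vertex for each unordered pair of nodes in a common group. Each pair of distinct parallel edges $vw,v'w'$ gives an edge between $\{v,v'\}$ and $\{w,w'\}$. By safety, the pair graph is simple and has maximum degree at most $d$. In fact it is much sparser than this, however the groups are chosen.

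**Lemma 3** *With probability tending to 1, for every safe grouping with group sizes below $2k$, the pair graph has an orientation with out-degrees at most 36.*

*Proof* We first show that, for every such grouping, no nonempty node set $U$ spans $3|U|$ edge-disjoint pairs of parallel edges. For $|U|=u$, there are at most $(2n)^{2u}$ choices of $U$ and its partition. There are at most $4k^2u^2$ candidate pairs, and so at most $(8k^2n)^{3u}$ ways to select $3u$ of them. In the configuration model, $6u$ specified edges are all present with probability at most $(3d/n)^{6u}$. The product is $(O(k^6d^6)/n)^u$, whose sum over $u\ge1$ tends to zero. Assume from now on that no such $U$ exists.

The *$i$-core* of a graph is its largest subgraph of minimum degree at least $i$. If it has $n_i$ vertices, then
$$\#\text{edges}\le\sum_{i\ge1}n_i\le2\,\#\text{edges}.\tag{5}$$
The first inequality follows by repeatedly deleting a vertex of minimum degree. The second holds because a vertex of degree $i$ lies in at most $i$ cores.

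Let $X$ be a set of vertices of the pair graph, and let $X'$ be the set of edges it spans. Regard $X$ as the edge set of a graph on the nodes of $G$, and $X'$ as the edge set of a graph on the edges of $G$. Let $U_i$ and $E_i$ be the vertex sets of their respective $i$-cores.

An edge $vw\in E_i$ has at least $i$ neighbors $v'w'\in E_i$ in $X'$. By safety, their ends $v'$ are distinct, as are their ends $w'$. So the ends of the edges in $E_i$ induce a subgraph of $X$ of minimum degree at least $i$, and hence lie in $U_i$.

Every edge in $E_i$ is parallel to another edge in $E_i$, so $E_i$ contains at least $|E_i|/3$ edge-disjoint parallel pairs. Thus $|E_i|\le9|U_i|$. Summing and applying (5) gives $|X'|\le18|X|$.

Every nonempty subgraph of the pair graph therefore has a vertex of degree at most 36. Deleting such vertices in turn gives the orientation. □

*Proof of the lower bound in Theorem 5* Splitting a group preserves safety and gives the estimator more information. So we may assume that all group sizes lie in $[k,2k)$. The pair graph then has at most $2nk$ vertices.

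Two distinct parallel paths differ in every role, so they trace a walk of $t-1$ steps in the pair graph. Each walk arises from at most two ordered pairs of paths. Either the walk or its reverse takes at most $r$ steps against the orientation of Lemma 3. Such a step has at most $d$ choices, and every other step has at most 36. So there are $O(nkd^r)$ walks. By (1), the survival rate is
$$O\Big(\frac{N+nkd^r}{Nk^t}\Big)=O\Big(\frac1{k^{t-1}\min(k,d^{\lfloor t/2\rfloor})}\Big).$$
For large $n$, Theorem 2 now gives the required bound when $k\ge d$.

When $k<d$, set $x_3=\dots=x_t=1$. Then $Q$ is $(d-1)^{t-2}$ times the query on edges. The same argument with two roles shows that the edge query has risk $\Omega(ndk^2)$. Hence $R(\Phi)=\Omega(d^{2t-4}\cdot ndk^2)=\Omega(Nk^2d^{t-2})$. □

### 6.2 Small groups

*Proof of the upper bound for $k\le d^{\lfloor t/2\rfloor}$* Use random halving, for which (4) holds when $n$ is large. At most $d^{t-|I|}$ paths agree with a given tuple on a nonempty set $I$ of roles. So $\|T_I\|^2\le Nd^{t-|I|}$, and the terms of Theorem 3 with $|I|\ge2$ total $O(Nk^2\max(k,d)^{t-2})$.

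For $I=\{j\}$, replacing paths by walks changes each entry of $T_I$ by $O(d^{t-2})$. The sum over walks is a product $F(u)F'(u)$, where $|F|\le d^{j-1}$ and $|F'|\le d^{t-j}$.

Either $F\equiv1$, or $F=Af$ with $|f|\le d^{j-2}$. By the eigenvalue bound, $F$ is within Euclidean distance $O(\sqrt n\,d^{j-3/2})$ of its mean. The same argument applies to $F'$. So $T_I$ is within distance $O(\sqrt n\,d^{t-3/2})$ of a constant. These terms contribute only $O(kNd^{t-2})$. □

### 6.3 Large groups

*Proof of the upper bound for $k>d^{\lfloor t/2\rfloor}$* We use an aligned grouping whose templates are trees.

**Centering.** The release gives the mean $\bar x_j$ of $x_j$ on its side. Write $x_j=\bar x_j+x_j^\circ$, expand the product, and collect terms by their first and last centered factors. Terms with exactly one centered factor average to zero, by regularity. So $Q/N$ is a known constant plus a linear combination of fewer than $t^2$ averages, with known coefficients of size at most 1. Each average is taken over a uniform path on $s$ nodes, for some $2\le s\le t$, and has centered functions at both ends. It suffices to estimate each without bias and with variance $O(k^{t-1}/(nd^r))$.

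**Templates.** Use one template for each average. Put $\beta=\lfloor d/2\rfloor$ and $B=B_s=\beta^{\lfloor(s-1)/2\rfloor}$, and note that $B\le k$. Take two complete $\beta$-ary trees of depth $\lfloor(s-1)/2\rfloor$. Identify their roots if $s$ is odd, and join the roots by an edge if $s$ is even. The rows are the $B^2$ paths from a left leaf to a right leaf. A draw is a uniform embedding of this tree in $G$, and no draw is discarded.

Let $M$ be the largest multiple of $k$ not exceeding $n/(6t^4B)$. A template has at most $tB$ positions, and each is mapped to a uniform node on its side. So any node is used by at most $1/(6t)$ draws in expectation, while conflicts within a given bundle have probability $o(1)$. For large $n$, (A) and (B) hold, and we may take $\mu=O(B_t/B)$.

By the girth condition, the nodes within distance $t+1$ of a draw induce a tree, which is the same for every value of the draw. By this and the symmetry of the template, a row is unblocked with a probability $\lambda\ge1/2$ that depends on neither the row nor the value. Each row is mapped to a uniform path. Hence $Y/(\lambda M)$ is unbiased.

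**Cancellation at the leaves.** Put $\delta=d-1$. The matrices counting non-backtracking walks satisfy $A_1=A$, $A_2=A^2-dI$, and $A_{i+1}=AA_i-\delta A_{i-1}$ for $i\ge2$. By induction, $A_i$ has norm at most $(4\sqrt\delta)^i$ on functions with sum zero on each side.

So if two leaves $u,u'$ on one half of the template are at distance $2i$, a centered function satisfies
$$\mathbb E\,x^\circ(\phi(u))\,x^\circ(\phi(u'))=\frac{\langle x^\circ,A_{2i}x^\circ\rangle}{nd\delta^{2i-1}}=O(\delta^{-i}).$$
For each $u$ there are at most $\delta^i$ such $u'$. Therefore, for any fixed weights $w(u)=O(1)$ on the leaves of one half,
$$\mathbb E\Big(\frac1B\sum_u w(u)\,x^\circ(\phi(u))\Big)^2=O(1/B).\tag{6}$$
The same bound holds with independent uniform signs in place of $x^\circ(\phi(u))$.

**The coefficients.** We claim that the monomials of one bundle satisfy
$$\mathbb E\sum_\alpha c_\alpha^2=O(k^s/B^2).\tag{7}$$
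This is immediate for $s=2$, so let $s\ge3$. We first remove two kinds of dependence.

First, $c_\alpha$ is multilinear in the private signs. Averaging $c_\alpha^2$ over them gives a nonnegative combination of products of squared padding differences. We may therefore replace every such difference by its upper bound 4.

Second, with probability $1-o(1)$ the $k$ draws of the bundle are pairwise at distance more than $t$. In that case they do not block one another, and no other draw meets two of them. By the girth condition, the set of blocked positions then has a distribution that does not depend on their values. Up to an additive $o(1)$, it thus suffices to prove (7) for independent uniform draws and an arbitrary fixed set of blocked positions.

Call the draw or padding sign that $\alpha$ uses in a role its *source* for that role. Different sources now supply independent values. The coefficient $c_\alpha$ is a bounded root factor, times an average over left leaves, times an average over right leaves.

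Call an end role *free* if its source is not the source of any interior role. Conditional on the interior sources, (6) applies to the average at a free end. There are three cases.

- Both ends are free and have different sources. There are $O(k^s)$ such monomials. The two averages are conditionally independent, so $\mathbb Ec_\alpha^2=O(B^{-2})$.
- Some end is free, but the first case fails. There are $O(k^{s-1})$ such monomials, each with $\mathbb Ec_\alpha^2=O(B^{-1})$.
- Neither end is free. There are $O(k^{s-2})$ such monomials, each with $c_\alpha^2=O(1)$.

Since $B\le k$, this proves (7).

**Conclusion.** There are $M/k$ bundles, and $M=\Theta(n/B)$. By Lemma 2,
$$\operatorname{Var}\frac Y{\lambda M}=O\Big(\frac{k^{s-1}}{nB_s}+\frac{B_t}n\Big).$$
The ratio $k^{s-1}/B_s$ increases with $s$, because $k>\beta$. Also $B_t^2\le k^{t-1}$ and $B_t=\Theta(d^r)$. So the variance is $O(k^{t-1}/(nd^r))$. Multiplying by $N^2$ gives risk $O(Nk^{t-1}d^{\lfloor t/2\rfloor})$, which completes the proof of Theorem 5. □

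## 7 Related Work

Safe groupings, their privacy guarantees, and the rule that groups should depend only on the graph come from Cormode *et al.* [8]. Bhagat *et al.* [3] extended the approach to social networks. Measuring utility over the publisher's coins, for worst-case data, follows Rastogi *et al.* [18].

When $G$ is a matching and the groups on its two sides correspond, the release is a collection of *broken samples*, a notion due to DeGroot *et al.* [9]. Bi *et al.* [4] estimate a joint density from many such samples. Bai and Hsing [2] and Jiao *et al.* [13] prove impossibility results by expanding a second moment over the cycles of a permutation. Our diagrams extend that expansion, and we bound them by the tree counting familiar from cluster expansions.

Closest to our work, Liu and Chen [16] study independent rows released in batches through marginal tables. They show that a batch of size $k$ carries information of order $k^{2-t}$ about an interaction spread over $t$ tables. This corresponds to the rate of Theorem 4 for $k=\ell$, disjoint copies of a pattern, independent attribute rows and one prescribed grouping. The exponent $t-1$ in that case is theirs. Their model has no overlapping matches and no choice of which records to group, so the regimes of Theorem 5 do not arise in it.

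Rescaling group means to remove bias, as in Section 5.1, is used by Busa-Fekete *et al.* [6] for learning from label proportions. The signed bins of Section 5.2 adapt the count sketch [7] and sketches for join sizes [1, 10]. Klusowski and Wu [15] give degree-dependent minimax bounds for counting patterns in a different model, where the graph itself is only partly observed.

## 8 Concluding Remarks

We have determined, up to constant factors, the best accuracy that safe groupings allow for joins on large graphs of bounded degree, and for paths on random regular graphs of large girth. Randomizing the grouping is essential, and it leaves the guarantees of [8] intact. Those guarantees count possible worlds. They do not prevent an attacker from learning correlations and using them to favor some worlds over others [14], and our estimators are available to such an attacker too.

We have not optimized the constants or tested the schemes on real data. For graphs with skewed degrees, Theorems 2 and 3 give bounds that need not match. It remains open to find a graph parameter that determines the optimal error in that case.
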